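# On conservative partition refinement of quasi-polynomial size for multistage stochastic linear programs with independent uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** Partition refinement brackets the value of a stochastic program between a Jensen bound and an Edmundson–Madansky bound. Gamboa, Valladão and Street obtain conservative decisions by minimizing the upper bound, and state a convergence theorem for two stages, without a rate. Such bounding problems grow exponentially with the uncertainty dimension and, for multistage problems, with the horizon. We extend the theorem to any number of stages and remove both exponential dependences at fixed accuracy. We assume fixed recourse matrices, data that are affine in independent bounded blocks of random variables, and known norm bounds on primal and dual solutions over an enlarged support. Our bounds use, simultaneously, the partitions that cut at most $k$ blocks. They are monotone and valid for every $k$, and for large $k$ their gap is at most
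$$V\big(\Delta+O(k^{-2/3}\ln^{5/3}(\kappa k))\big).$$
Here $\Delta$ is the mesh, $V$ is the sensitivity of the optimal value to sup-norm perturbations of the uncertainty, and $\kappa$ is a condition number. For a polytopal first stage, bounded block dimension and fixed $\varepsilon$, a deterministic certificate of accuracy $\varepsilon V$ is given by two semidefinite programs. Their size is quasi-polynomial if $\kappa$ is polynomially bounded, and polynomial if $\kappa$ is bounded.

**Keywords** multistage stochastic programming · partition refinement · conservative solution · sums of squares

**Mathematics Subject Classification** 90C15 · 90C22

## 1 Introduction

Stochastic linear programs describe decisions that are revised as uncertain data are observed. Exact solution is #P-hard even with two stages [3, 9], so approximations with guaranteed errors are needed.

The classical guarantees come from partitioning the support of the uncertainty. Conditional means give a lower bound, cell vertices give an upper bound, and refinement tightens both [2, 6, 10]. Multistage versions lead to bounding scenario trees [7, 16]; see [17] for a recent survey. Adaptive methods fit the cells to the recourse function [5, 20].

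Gamboa, Valladão and Street [8] call the minimizer of the upper bound a conservative solution, because its true expected cost cannot exceed the reported value. Their Theorem 1 concerns two-stage problems. It states that both bounds are monotone under refinement and converge to the optimal value.

The obstacle to using this result is size. Any partition can require exponentially many cells for a fixed accuracy (Proposition 2). Sampling avoids this for two stages, with statistical guarantees, but the standard sample bounds are exponential in the horizon [21]. The bounds for stochastic dual dynamic programming in [12] are exponential in the state dimension; see [13] for the dependence on the horizon. Online first-order methods [22] can have cost linear in the horizon, but they are randomized and give no deterministic bracket. Primal and dual decision rules [11], including polynomial rules certified by sums of squares [1], do give tractable deterministic bounds. We know of no convergence rate for them that avoids both the horizon and the dimension.

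The objective of this study is to obtain such a rate for a conservative partition refinement (CPR) method. Under the assumptions of Section 2.1, the contributions are the following:

- Monotone upper and lower bounds for any number of stages, with random right-hand sides, technology matrices and costs.
- An explicit error bound, relative to the sensitivity $V$, in which the horizon and the dimensions enter only through the logarithm of a condition number.
- A semidefinite formulation that never builds the scenario tree. For problems with bounded decisions and penalized constraints, it also yields a feasible policy with a certified cost.

Several ingredients are borrowed. The combination of primal and dual rules with sums of squares follows [1, 11]. Lemma 3 combines the analyticity angle of [15] with the complex-analytic method of [4, 18]. Low-degree squares also underlie lower bounds for extended formulations [14], a subject recently approached through bounded independence [23]. Lemma 4 belongs to that circle of ideas, and we claim no priority for it. Proofs of all these steps are included.

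Section 2 fixes the model and recalls the existing bounds. Section 3 defines the new bounding problems, and Section 4 states the main theorem. Section 5 studies two classes of instances, and Section 6 concludes. The main proofs are in the Appendix.

## 2 Existing methods

### 2.1 Notation

The uncertainty $\xi=(\xi_1,\dots,\xi_d)$ takes values in $\Xi=[0,1]^D$ and consists of $d$ independent *blocks*. The distribution within a block is arbitrary. Each block is revealed at one of the recourse stages $t=1,\dots,H$. A *policy* $y=(y_1,\dots,y_H)$ is a square-integrable function such that $y_t$ depends only on the blocks revealed by stage $t$.

We study
$$z^*=\inf_{x\in X}\{f(x):=c^\top x+\mathcal Q(x;\xi)\},\tag{1}$$
where $X$ is nonempty and compact and, with $y_0=x$,
$$\mathcal Q(x;\xi)=\inf_{y}\Big\{\mathbb E\sum_{t=1}^H q_t(\xi)^\top y_t:\ W_ty_t+T_t(\xi)y_{t-1}\ge h_t(\xi),\ y_t\ge0\ \text{ a.s. for all }t\Big\}.\tag{2}$$

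Each block is either a *constraint block* or a *cost block*. The data satisfy:

- $W_t$ is deterministic.
- $h_t$ is affine in the constraint blocks revealed by stage $t$.
- $T_t$ is affine in the constraint blocks revealed at stage $t$.
- $q_t$ is affine in the cost blocks revealed by stage $t$.

The two-stage model of [8], with uncertainty in $h$ and $T$, is the case $H=d=1$ with a constraint block.

Write the rows of (2) as $A(\xi)y\ge b(x,\xi)$, and let $N$ be the total number of recourse variables and rows. A *noise vector* $\zeta$ is a bounded random vector with the same block structure as $\xi$ and with independent blocks. Problem (2) makes sense with $\zeta$ in place of $\xi$.

A dual policy $\lambda$ has one component per row and is nonanticipative in the same sense as $y$. The primal and dual slacks are
$$a_\zeta(y)=\big(y,\ A(\zeta)y-b(x,\zeta)\big),\qquad s_\zeta(\lambda)=\big(P(q(\zeta)-A(\zeta)^\top\lambda),\ \lambda\big),$$
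where $P$ conditions each stage-$t$ component on the blocks revealed by stage $t$. A policy is feasible when its slack is nonnegative. With $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ taken in $L^2(\mathbb R^N)$, all policies satisfy
$$\mathbb E\,q^\top y-\mathbb E\,b^\top\lambda=\langle a_\zeta(y),s_\zeta(\lambda)\rangle.\tag{3}$$

A coupling of two noise vectors is *blockwise* if the pairs $(\zeta_j,\zeta'_j)$ are independent across $j$.

**Assumption 1.** There are $K,V>0$ such that the following hold for every $x\in X$ and all finitely supported noise vectors $\zeta,\zeta'$ with values in $[-1,2]^D$.

(a) The linear program $\mathcal Q(x;\zeta)$ has optimal primal and dual policies with $\|a_\zeta(y)\|\le K$ and $\|s_\zeta(\lambda)\|\le K$.

(b) If a blockwise coupling has $\|\zeta-\zeta'\|_\infty\le\delta$ almost surely, then $|\mathcal Q(x;\zeta)-\mathcal Q(x;\zeta')|\le V\delta$.

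The method uses $K$ but not $V$. We put
$$\Gamma=\max_{\xi\in\Xi}\|A(\xi)\|_{\rm op},\qquad \kappa=\max\{2,\ (1+\Gamma)K^2/V\}.$$
In the model of [8], Assumption 1 holds whenever the recourse function is finite on $X\times[-1,2]^D$. Indeed, basic optimal solutions are then bounded, and $V$ can be taken as a sup-norm Lipschitz constant in $\xi$. Section 5.1 gives a multistage class.

### 2.2 Existing lower and upper bounds

Let $\mathcal P$ consist of a finite partition into boxes of the unit cube of each block. Its *mesh* $\Delta$ is the longest edge of a cell. Each block has two discretizations:

- Its *mean version* is the conditional mean of the block on its cell.
- Its *vertex version* rounds the coordinates independently to the endpoints of the cell's edges, with probabilities that preserve their values in expectation.

Let $\xi^L$ use mean versions for constraint blocks and vertex versions for cost blocks. Let $\xi^U$ make the opposite choices. The classical tree bounds [7] are
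$$\mathcal Q(x;\xi^L)\le\mathcal Q(x;\xi)\le\mathcal Q(x;\xi^U).\tag{4}$$
They differ by at most $V\Delta$. If each discretized block has $m$ values, the trees have $m^d$ leaves.

In the model of [8], the left side of (4) is the lower bound used there. The right side is at most the upper bound used there, which maximizes over all vertex laws with the prescribed conditional means.

Refinement alone does not imply convergence, so part 1.3 of Theorem 1 in [8] needs a further hypothesis. Take the recourse function $|u_2-\frac12|$, with $u$ uniform on the unit square, and cut only the first coordinate. The bounds remain $0$ and $1/2$, while the true value is $1/4$. We therefore track the mesh explicitly.

## 3 Proposed bounding problems

### 3.1 Overlapping partitions

Let $\zeta$ be finitely supported and let $k\ge1$. Each set of at most $k$ blocks defines a partition of the support, according to the values of those blocks. Let $\mathcal G_k$ be the span of the indicators of all cells of all these partitions. Let $\Sigma_k$ be the cone of finite sums of squares of functions in $\mathcal G_k$. We use the same symbols for vectors of such functions.

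Define
$$U_k(x;\zeta)=\inf_{\text{policies }y\in\mathcal G_k}\big\{\mathbb E\,q^\top y+K\operatorname{dist}(a_\zeta(y),\Sigma_k)\big\},\tag{5}$$
$$L_k(x;\zeta)=\sup_{\text{policies }\lambda\in\mathcal G_k}\big\{\mathbb E\,b^\top\lambda-K\operatorname{dist}(s_\zeta(\lambda),\Sigma_k)\big\},\tag{6}$$
with distances in $L^2$. A policy is thus a sum of rules, each of which reads at most $k$ blocks. The squares certify that it is almost feasible.

Given partitions $\mathcal P_n$ and orders $k_n$, the proposed bounds are
$$f_n^U(x)=c^\top x+U_{k_n}(x;\xi_n^U),\qquad f_n^L(x)=c^\top x+L_{k_n}(x;\xi_n^L).\tag{7}$$
Their minimum values over $X$ are $z_n^U$ and $z_n^L$, with minimizers $x_n^U$ and $x_n^L$.

### 3.2 Deterministic equivalent models

Suppose that each block of $\zeta$ has at most $m$ values. The vector $\phi$ of indicators spanning $\mathcal G_k$ then has at most $(1+dm)^k$ entries. The elements of $\Sigma_k$ are the functions $\phi^\top G\phi$ with $G\succeq0$.

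The squared residual in (5) is a convex quadratic function of $x$, the coefficients of $y$, and $N$ such matrices. Its coefficients are expectations of products involving $O(k)$ blocks. By independence, they are computed from the laws of the individual discretized blocks.

Consequently, if $X$ is a polytope, $z_n^U$ is the value of a semidefinite program. Its size is polynomial in $N$, $(1+dm)^k$ and the description of $X$.

The same holds for $z_n^L$. The objective in (6) is affine in $x$ and concave in $\lambda$. We may therefore exchange the minimum over $X$ with the supremum, and then dualize the inner linear program.

## 4 Proposed CPR method for multistage stochastic programming

**Algorithm 1** CPR with overlapping partitions

1. Given $\mathcal P_n$ and $k_n$, compute $z_n^U$, $x_n^U$ and $z_n^L$ from (7).
2. If $z_n^U-z_n^L$ is within the tolerance, return $x_n^U$.
3. Otherwise choose a refinement $\mathcal P_{n+1}$ and an order $k_{n+1}\ge k_n$, and repeat.

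The following result is proved in Appendix C.

**Theorem 1.** *Consider (1)–(2) under Assumption 1, with any horizon $H$. Let $\mathcal P_{n+1}$ refine $\mathcal P_n$, let $\Delta_n$ be the mesh of $\mathcal P_n$, and let $k_n$ be nondecreasing. Put*
$$\gamma_k=k^{-2/3}\big(\ln(\kappa k)\big)^{5/3}.$$

**1.1** *For every $x\in X$, $f_n^U(x)\ge f_{n+1}^U(x)\ge f(x)$. Hence $z_n^U$ is nonincreasing and $z^*\le f(x_n^U)\le z_n^U$.*

**1.2** *For every $x\in X$, $f_n^L(x)\le f_{n+1}^L(x)\le f(x)$. Hence $z_n^L$ is nondecreasing and $z_n^L\le z^*$.*

**1.3** *If $\gamma_{k_n}\le1/80$, then*
$$\sup_{x\in X}\big(f_n^U(x)-f_n^L(x)\big)\le V(\Delta_n+103\,\gamma_{k_n}).\tag{8}$$
*If $k_n\ge d$, the bounds (7) equal the tree bounds from (4), and the supremum is at most $V\Delta_n$. In each case the same estimate holds for $z_n^U-z_n^L$.*

**1.4** *If $\Delta_n\to0$ and $k_n\to\infty$, then $z_n^L\uparrow z^*$ and $z_n^U\downarrow z^*$. Every accumulation point of $(x_n^U)$ or $(x_n^L)$ solves (1).*

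Only the proof of (8) uses Assumption 1 outside $\Xi$. For $H=d=1$, the theorem gives monotone convergence in the setting of [8], with the missing mesh condition. The new content is the case $k_n<d$.

**Corollary 1.** *Under Assumption 1, suppose that $X$ is a polytope and that every block has dimension at most $p$. For $0<\varepsilon\le1$ there is an order*
$$k=O\big(\varepsilon^{-3/2}\ln^{5/2}(\kappa/\varepsilon)\big),$$
*with an absolute implied constant, and there are two semidefinite programs with*
$$z^L\le z^*\le f(x^U)\le z^U\le z^L+\varepsilon V.$$
*Their size is polynomial in $N$, $\big(d(4/\varepsilon)^p\big)^k$ and the description of $X$.*

*Proof.* Divide each coordinate into $\lceil2/\varepsilon\rceil$ equal intervals. Then $\Delta\le\varepsilon/2$, and each discretized block has at most $(4/\varepsilon)^p$ values. An order $k$ of the stated magnitude gives $\gamma_k\le\varepsilon/206$. Apply (8) and Section 3.2. ∎

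Corollary 1 rests on a comparison with two rescaled problems. For $\beta\in[1/2,1)$, let $\zeta^+$ be obtained from $\zeta$ by scaling each block about its mean. The factor is $1/\beta$ for constraint blocks and $\beta$ for cost blocks. Let $\zeta^-$ use the opposite factors.

**Proposition 1.** *Under Assumption 1, let $\zeta$ be finitely supported in $\Xi$ and let $\gamma_k\le1/80$. There is $\beta\in[1-34\gamma_k,1)$, depending only on $k$ and $\kappa$, such that for all $x\in X$*
$$\mathcal Q(x;\zeta^-)-\frac{3V}{k}\le L_k(x;\zeta)\le U_k(x;\zeta)\le\mathcal Q(x;\zeta^+)+\frac{3V}{k}.$$

The proof, in Appendix C, averages an optimal policy for the rescaled problem over a random resampling of a few blocks. This operation respects the order in which information arrives. It also makes every slack very close to an element of $\Sigma_k$.

## 5 Analytical study

### 5.1 Problems with penalized constraints

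Suppose that $X\subseteq[0,B]^{d_x}$ and $y_t=(u_t,v_t)$, with $u_0=x$ and constraints
$$0\le u_t\le B,\qquad v_t\ge0,\qquad W_tu_t+T_t(\xi)u_{t-1}+v_t\ge h_t(\xi).$$
Suppose also that the unit costs of $v_t$ are deterministic and lie in $[0,\Lambda]$.

At an optimum, $v_t$ can be taken equal to the violation of its row. The multipliers of these rows lie in $[0,\Lambda]$. The multipliers of $u_t\le B$ can be taken equal to the negative parts of the reduced costs. Thus Assumption 1(a) holds. Moreover, $K$ and $\Gamma$ are polynomially bounded in $N,d_x,B,\Lambda$ and the largest absolute data entry on $[-1,2]^D$.

Let $C_h,C_T,C_q$ be the sums of the absolute values of all coefficients of $\xi$ in $h,T,q$. Assumption 1(b) holds for any positive
$$V\ge\Lambda(C_h+BC_T)+BC_q.$$
Indeed, an optimal $u$ for $\zeta'$ costs at most $V\delta$ more under the coupled data $\zeta$. Replacing it by $\mathbb E[u\mid\zeta]$ gives a policy for $\zeta$ and, by convexity, does not increase the cost.

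Now suppose that $B$, $\Lambda$ and all coefficients are bounded. Suppose further that each row and column has boundedly many nonzero entries, and that each data entry depends on boundedly many components of $\xi$. We may then take $K=O(\sqrt N)$, $\Gamma=O(1)$ and $V=\Theta(N)$, so $\kappa=O(1)$. For fixed $\varepsilon$ and $p$, Corollary 1 gives accuracy $\varepsilon N$ at polynomial size, for every horizon.

For this class the method also returns a feasible policy. Increase $K$ if necessary so that $K\ge(3+\Gamma)\|q(\xi)\|$. Given a policy $y$ in (5) with $\zeta=\xi^U$, put
$$(\hat u,\hat v)=\mathbb E[y(\xi^U)\mid\xi].$$
By Lemmas 1 and 2 below, this policy has the same expected cost as $y$. The negative part of its slack has norm at most $e:=\operatorname{dist}(a_{\xi^U}(y),\Sigma_k)$.

Clip $\hat u$ to $[0,B]$, which moves it by at most $e$, and let $v$ be the resulting violation. The positive part of $v-\hat v$ has norm at most $(2+\Gamma)e$. The cost therefore rises by at most $(3+\Gamma)\|q\|e\le Ke$. The resulting policy is feasible, and its true expected cost is at most the objective value of $y$ in (5).

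### 5.2 A single partition is not enough

**Proposition 2.** *Let $\xi$ be uniform on $[0,1]^d$, let $H=1$, and let the recourse function be $\sum_j|\xi_j-\frac12|$. Assumption 1 holds with $V=d$ and $\kappa<40$. Every measurable partition whose Jensen bound is within $V/8$ of $z^*$ has at least $e^{3d/32}$ cells.*

*Proof.* With rows $y_j\ge\pm(\xi_j-\frac12)$, we may take $K=4\sqrt d$ and $\Gamma=\sqrt2$. Also $z^*=d/4$.

Consider $n$ cells with probabilities $p_i>0$, and let $\mu_i$ be the conditional mean of $\xi-\frac12\mathbf 1$ on cell $i$. For every vector $w$, Jensen's inequality gives
$$p_ie^{w^\top\mu_i}\le\mathbb E\,e^{w^\top(\xi-\frac12\mathbf 1)}\le e^{\|w\|_2^2/24}.$$
Taking $w=12\mu_i$ yields $\|\mu_i\|_2^2\le\frac16\ln(1/p_i)$. The Jensen bound is therefore
$$\sum_ip_i\|\mu_i\|_1\le\sqrt{d\ln n/6}.$$
It can reach $d/8$ only if $\ln n\ge3d/32$. ∎

Corollary 1 reaches the same accuracy at size $d^{O(1)}$. Hence no cell-selection rule for a single partition can match its guarantee.

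## 6 Conclusions

Conservative partition refinement extends to multistage problems with independent blocks. Under Assumption 1, at fixed accuracy $\varepsilon V$ and bounded block dimension, it needs neither the full scenario tree nor an enumeration of states.

The result has limits. The error is additive in the scale $V$, which may exceed $|z^*|$. The constant in (8) is large, so the rate is of theoretical interest, although the bounds are valid at every order. We do not claim that the exponent $2/3$ is optimal, and we report no numerical experiments.

## 7 Appendix

### A Comparison of noise vectors

Write $\zeta\preceq\zeta'$ if there is a blockwise coupling such that
$$\mathbb E[\zeta'_j\mid\zeta_j]=\zeta_j\ \text{ for constraint blocks},\qquad \mathbb E[\zeta_j\mid\zeta'_j]=\zeta'_j\ \text{ for cost blocks}.$$

**Lemma 1.** *For a blockwise coupling, put $Jg=\mathbb E[g(\zeta')\mid\zeta]$ and $J^*g=\mathbb E[g(\zeta)\mid\zeta']$.*

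*(i) The maps $J,J^*$ are adjoint $L^2$ contractions. They preserve nonnegativity and map policies to policies. For finite supports, they preserve $\mathcal G_k$ and $\Sigma_k$.*

*(ii) If the coupling realizes $\zeta\preceq\zeta'$, then for primal policies $y$ for $\zeta'$ and dual policies $\lambda$ for $\zeta$,*
$$\mathbb E\,q(\zeta)^\top Jy=\mathbb E\,q(\zeta')^\top y,\qquad a_\zeta(Jy)=Ja_{\zeta'}(y),$$
$$\mathbb E\,b(x,\zeta')^\top J^*\lambda=\mathbb E\,b(x,\zeta)^\top\lambda,\qquad s_{\zeta'}(J^*\lambda)=J^*s_\zeta(\lambda).$$

*(iii) If $\zeta\preceq\zeta'$, then $\mathcal Q(x;\zeta)\le\mathcal Q(x;\zeta')$. For finite supports, the same inequality holds for $U_k$ and for $L_k$.*

*Proof.* (i) Since the pairs are independent, a function of some set of blocks is mapped to a function of the same set. Only the claim about $\Sigma_k$ needs further argument.

For each $j$ and each value $z_j$, draw independently $\varphi_j(z_j)$ from the law of $\zeta'_j$ given $\zeta_j=z_j$. Then
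$$J(u^2)(z)=\mathbb E_\varphi\big[u(\varphi_1(z_1),\dots,\varphi_d(z_d))^2\big].$$
If $u\in\mathcal G_k$, this is a finite convex combination of squares of elements of $\mathcal G_k$. The argument for $J^*$ is the same.

(ii) Because the data are affine, $J$ maps $b(x,\zeta')$ to $b(x,\zeta)$, and $J^*$ maps $q(\zeta)$ to $q(\zeta')$. Adjointness gives the two identities for the objectives.

The factors $T_t(\zeta')$ and $y_{t-1}$ depend on disjoint sets of blocks. Hence
$$J\big(T_t(\zeta')y_{t-1}\big)=T_t(\zeta)Jy_{t-1},$$
which gives the identity for $a$.

By (3) and the three identities already proved,
$$\langle a_{\zeta'}(y),s_{\zeta'}(J^*\lambda)\rangle=\langle a_\zeta(Jy),s_\zeta(\lambda)\rangle=\langle a_{\zeta'}(y),J^*s_\zeta(\lambda)\rangle.$$
The second components of $s_{\zeta'}(J^*\lambda)$ and $J^*s_\zeta(\lambda)$ both equal $J^*\lambda$. The difference of their first components is thus orthogonal to every policy $y$. It is itself a policy, so it vanishes.

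(iii) Replace $y$ by $Jy$, or $\lambda$ by $J^*\lambda$. The expected cost or dual value is unchanged. By (i) and (ii), feasibility is preserved and the distance of the slack from $\Sigma_k$ does not increase. ∎

**Lemma 2.** *(i) We have $\xi_n^L\preceq\xi_{n+1}^L\preceq\xi\preceq\xi_{n+1}^U\preceq\xi_n^U$, and likewise $\xi_n^L\preceq\xi\preceq\xi_n^U$ under the defining couplings.*

*(ii) For $\zeta$ finitely supported in $\Xi$ and $x\in X$,*
$$L_k(x;\zeta)\le\mathcal Q(x;\zeta)\le U_k(x;\zeta),$$
*with equalities if $k\ge d$.*

*Proof.* (i) For one block, consider the sequence
$$\text{coarse mean},\quad\text{fine mean},\quad\xi_j,\quad\text{fine vertex},\quad\text{coarse vertex}.$$
Obtain the last term by rounding the fine vertex within the coarse cell. This gives the correct conditional law: given $\xi_j$, the coordinates are independent, lie at the coarse endpoints, and have the correct means. Each term is the conditional expectation of any later term, which proves (i) for both kinds of block.

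(ii) Let $\lambda^*$ be as in Assumption 1(a). Every $\sigma\in\Sigma_k$ is nonnegative, so (3) gives
$$\mathbb E\,q^\top y-\mathcal Q(x;\zeta)=\langle a_\zeta(y),s_\zeta(\lambda^*)\rangle\ge-K\|a_\zeta(y)-\sigma\|.$$
This proves the upper bound. The lower bound follows in the same way from an optimal primal policy.

If $k\ge d$, then $\mathcal G_k$ contains all functions and $\Sigma_k$ contains all nonnegative functions. The optimal policies then give equality. ∎

### B Approximation by squares

Work on the finite product space of $\zeta$, and let $E_j$ average over block $j$. For $z\in\mathbb C$, put
$$R_z=\prod_{j=1}^d\big(E_j+z(I-E_j)\big)=\sum_{i=0}^dz^i\Pi_i.$$
The $\Pi_i$ are the mutually orthogonal projections of the Efron–Stein decomposition [19, Ch. 8]. Their sum is $I$, and $\Pi_{\le k}=\sum_{i\le k}\Pi_i$ projects onto $\mathcal G_k$. Each $\Pi_i$ is a polynomial in the $E_j$, so it maps policies to policies. Also $R_zR_{z'}=R_{zz'}$.

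For $0\le\rho\le1$, a *$\rho$-copy* of $\zeta$ keeps each block with probability $\rho$ and otherwise redraws it, independently across blocks. For this symmetric coupling, $J=J^*=R_\rho$. In particular, $R_\rho$ preserves $\Sigma_k$.

For $0<\delta\le1/2$, set
$$\rho=(1-\delta^2)e^{-8\delta^{2/3}},\qquad\theta=\delta^{-1}e^{-\delta k}.\tag{9}$$

**Lemma 3.** *For every real function $g$ there is a real $u\in\mathcal G_k$ with $\|R_\rho g-u\|_4\le\theta\|g\|_4$.*

*Proof.* **Step 1.** We show that $R_{e^{-w}}$ contracts complex $L^4$ whenever $|\arg w|\le\pi/3$. It suffices to treat one factor $\exp(-w(I-E_j))$.

Put $g_\tau=\exp(-\tau w(I-E_j))g$. Let $\alpha,\alpha'$ be its values before and after redrawing block $j$. By exchangeability,
$$\frac{d}{d\tau}\mathbb E|g_\tau|^4=-2\operatorname{Re}\Big(w\,\mathbb E\big[(\alpha-\alpha')\overline{(|\alpha|^2\alpha-|\alpha'|^2\alpha')}\big]\Big).$$
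With $h=\alpha-\alpha'$ and $v=\alpha'+th$, the expression in square brackets equals
$$\int_0^1\big(2|v|^2|h|^2+\bar v^2h^2\big)\,dt.$$
The integrand is a nonnegative multiple of a number $2+e^{i\varphi}$, whose argument lies in $[-\pi/6,\pi/6]$. The derivative is therefore nonpositive.

Let $\Omega=\{0\}\cup\{e^{-w}:|\arg w|\le\pi/3\}$. We have shown that $R_z$ contracts $L^4$ for $z\in\Omega$. The set $\Omega$ contains the disc $|z|\le e^{-\pi/\sqrt3}$.

**Step 2.** Using the principal branch, define
$$\psi(\omega)=\omega(2-\omega)\exp\big(-8(1-\omega)^{2/3}\big),\qquad|\omega|<1.$$
We claim that $\psi$ takes values in $\Omega$. Write $v=1-\omega=|v|e^{i\varphi}$. Then $|\varphi|<\pi/2$, $|v|<2\cos\varphi$, and $\omega(2-\omega)=1-v^2$.

If $|v|^2\ge1/2$, then
$$|\psi(\omega)|\le3\exp(-4\cdot2^{-1/3})<0.13<e^{-\pi/\sqrt3}.$$

If $|v|^2<1/2$, then $\psi(\omega)=e^{-w}$ with $w=8v^{2/3}-\log(1-v^2)$, and $|\log(1-v^2)|\le2|v|^2$. The distance from $8v^{2/3}$ to the complement of the sector $|\arg w|\le\pi/3$ is
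$$8|v|^{2/3}\sin\big(\tfrac23(\tfrac\pi2-|\varphi|)\big)\ge\tfrac{16}3|v|^{2/3}\cos\varphi\ge\tfrac83|v|^{5/3}\ge2|v|^2.$$
So $w$ lies in the sector, and the claim follows.

**Step 3.** Expand $R_{\psi(\omega)}g=\sum_{l\ge0}G_l\omega^l$. Since $\psi(0)=0$ and $\psi$ has real Taylor coefficients, $G_l$ is real and lies in the range of $\Pi_{\le l}$. By Steps 1 and 2, Cauchy's estimate gives $\|G_l\|_4\le\|g\|_4$.

Finally, $\psi(1-\delta)=\rho$. The function $u=\sum_{l\le k}G_l(1-\delta)^l$ thus has error at most $\delta^{-1}(1-\delta)^{k+1}\|g\|_4\le\theta\|g\|_4$. ∎

**Lemma 4.** *Suppose that $\theta\le1$. For an integer $r\ge1$, put $\beta=\rho^{2r}$ and $\eta=8^{-r/2}+5\theta$. Every nonnegative scalar or vector function $g$ satisfies*
$$\operatorname{dist}(R_\beta g,\Sigma_k)\le\eta\|g\|.$$

*Proof.* It suffices to treat scalar $g$. Write $R=R_\rho$ and define
$$g_0=g,\qquad v_l=\sqrt{Rg_l},\qquad g_{l+1}=R(v_l^2)-(Rv_l)^2.$$
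Let $\zeta',\zeta''$ be conditionally independent $\rho$-copies of $\zeta$. Then
$$g_{l+1}(\zeta)=\tfrac12\,\mathbb E\big[(v_l(\zeta')-v_l(\zeta''))^2\mid\zeta\big]\ge0,$$
so the recursion is well defined.

For $\alpha,\alpha'\ge0$ we have $|\alpha-\alpha'|^2\le|\alpha^2-\alpha'^2|$. Together with Jensen's inequality, this gives
$$\begin{aligned}\|g_{l+1}\|^2&\le\tfrac14\,\mathbb E\big(Rg_l(\zeta')-Rg_l(\zeta'')\big)^2=\tfrac12\big(\|Rg_l\|^2-\|R^2g_l\|^2\big)\\&=\tfrac12\sum_i\rho^{2i}(1-\rho^{2i})\|\Pi_ig_l\|^2\le\tfrac18\|g_l\|^2.\end{aligned}$$
Hence $\|g_l\|\le8^{-l/2}\|g\|$. Iterating $R^2g_l=g_{l+1}+(Rv_l)^2$ yields
$$R_\beta g=g_r+\sum_{l=0}^{r-1}R^{2(r-1-l)}\big[(Rv_l)^2\big].\tag{10}$$

Choose $u_l\in\mathcal G_k$ by applying Lemma 3 to $v_l$. By Hölder's inequality,
$$\|(Rv_l)^2-u_l^2\|\le\theta(2+\theta)\|v_l\|_4^2\le3\theta\,8^{-l/2}\|g\|.$$
The function $\sigma=\sum_{l<r}R^{2(r-1-l)}(u_l^2)$ belongs to $\Sigma_k$. By (10),
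$$\|R_\beta g-\sigma\|\le\Big(8^{-r/2}+\frac{3\theta}{1-8^{-1/2}}\Big)\|g\|\le\eta\|g\|.\qquad∎$$

### C Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** Put $\ell=\ln(\kappa k)$, $\delta=2\ell/k$ and $r=\lceil\ell\rceil$. Since $\kappa\ge2$ and $\gamma_k\le1/80$, we have $k\ge280$, $\ell\ge6$ and $\delta\le1/2$.

Define $\rho,\theta,\beta,\eta$ by (9) and Lemma 4. Using $-\ln\rho\le9\delta^{2/3}$ and $r\le7\ell/6$, we obtain
$$1-\beta\le18r\delta^{2/3}\le34\gamma_k<\tfrac12.$$
Moreover,
$$\theta=\frac1{2\ell\kappa^2k}\le\frac1{5\kappa k},\qquad\eta\le\frac2{\kappa k},\qquad\beta^k\le e^{-\delta k}\le\frac1{\kappa k}.$$
By the definition of $\kappa$,
$$K^2\big(\eta+(1+\Gamma)\beta^k\big)\le3V/k.\tag{11}$$
Since $\beta\ge1/2$, both $\zeta^+$ and $\zeta^-$ take values in $[-1,2]^D$.

Realize $\zeta^\pm$ by rescaling a $\beta$-copy $\zeta'$ of $\zeta$. We have
$$\mathbb E[\zeta'_j\mid\zeta_j]=\mathbb E\zeta_j+\beta(\zeta_j-\mathbb E\zeta_j),$$
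and the same identity holds with $\zeta_j$ and $\zeta'_j$ exchanged. These couplings therefore realize $\zeta^-\preceq\zeta\preceq\zeta^+$. Identify the three supports through the rescaling bijections. The maps $J$ and $J^*$ of both couplings then become $R_\beta$.

*Upper bound.* Let $y^+$ be an optimal policy for $\zeta^+$ whose slack $a^+\ge0$ has norm at most $K$. By Lemma 1(ii), $\tilde y=R_\beta y^+$ is a policy for $\zeta$ with expected cost $\mathcal Q(x;\zeta^+)$ and slack $R_\beta a^+$.

Put $y=\Pi_{\le k}\tilde y$. This is a policy in $\mathcal G_k$. It has the same expected cost as $\tilde y$, because $q\in\mathcal G_1$. Also
$$\|y-\tilde y\|\le\beta^k\|y^+\|\le\beta^kK.$$
Lemma 4 now gives
$$\operatorname{dist}(a_\zeta(y),\Sigma_k)\le\eta K+(1+\Gamma)\beta^kK.$$
By (5) and (11), $U_k(x;\zeta)\le\mathcal Q(x;\zeta^+)+3V/k$.

*Lower bound.* Let $\lambda^-$ be an optimal dual policy for $\zeta^-$ whose slack $s^-\ge0$ has norm at most $K$. By Lemma 1(ii), $\tilde\lambda=R_\beta\lambda^-$ has dual value $\mathcal Q(x;\zeta^-)$ and slack $R_\beta s^-$ for $\zeta$.

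Put $\lambda=\Pi_{\le k}\tilde\lambda$. The dual value is unchanged, because $b\in\mathcal G_1$, and $\|\lambda-\tilde\lambda\|\le\beta^kK$. Since $P$ is a contraction, Lemma 4 gives
$$\operatorname{dist}(s_\zeta(\lambda),\Sigma_k)\le\eta K+(1+\Gamma)\beta^kK.$$
By (6) and (11), $L_k(x;\zeta)\ge\mathcal Q(x;\zeta^-)-3V/k$. The middle inequality of the proposition is Lemma 2(ii). ∎

**Proof of Theorem 1.** The function $f_n^U$ is continuous, since the slack is affine in $x$ and distance is Lipschitz. The function $f_n^L$ is a supremum of affine functions, so it is lower semicontinuous. Both attain their minima on $X$.

**1.1** The sets $\mathcal G_k$ and $\Sigma_k$ increase with $k$. Together with Lemmas 1(iii) and 2, this gives
$$U_{k_n}(x;\xi_n^U)\ge U_{k_{n+1}}(x;\xi_n^U)\ge U_{k_{n+1}}(x;\xi_{n+1}^U)\ge\mathcal Q(x;\xi_{n+1}^U)\ge\mathcal Q(x;\xi).$$

**1.2** For the same reasons,
$$L_{k_n}(x;\xi_n^L)\le L_{k_{n+1}}(x;\xi_n^L)\le L_{k_{n+1}}(x;\xi_{n+1}^L)\le\mathcal Q(x;\xi_{n+1}^L)\le\mathcal Q(x;\xi).$$

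**1.3** Write $k=k_n$. Couple $\xi_n^U$ and $\xi_n^L$ through $\xi$. Corresponding blocks lie in the closure of the same cell, so they differ by at most $\Delta_n$ in sup norm. If $k\ge d$, the claim follows from Lemma 2(ii) and Assumption 1(b).

Now suppose that $\gamma_k\le1/80$, and take $\beta$ from Proposition 1. In each block, one of $(\xi_n^U)^+$ and $(\xi_n^L)^-$ is dilated and the other is contracted. Their sup-norm distance is therefore at most
$$\Delta_n+(1/\beta-1)+(1-\beta)\le\Delta_n+3(1-\beta)\le\Delta_n+102\gamma_k.$$
Proposition 1 and Assumption 1(b) give
$$f_n^U(x)-f_n^L(x)\le V(\Delta_n+102\gamma_k)+6V/k.$$
Since $\ln(\kappa k)\ge6$, we have $6/k\le\gamma_k$, which proves (8). In both cases,
$$z_n^U-z_n^L\le f_n^U(x_n^L)-f_n^L(x_n^L).$$

**1.4** By 1.1–1.3, both $f_n^U$ and $f_n^L$ converge uniformly to $f$ on $X$. Hence $f$ is continuous and the minimum values converge to $z^*$. Both $f(x_n^U)$ and $f(x_n^L)$ tend to $z^*$, so every accumulation point is optimal. ∎
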